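# A Square-Root Law for the Impossible Outputs of Learned Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a learned transducer must emit a symbol that its source could not have emitted. For a suffix tree transducer whose leaf $s$ permits $m_s$ output symbols, the known likelihood bounds allow about $\sum_s m_s$ such outputs. We show that the answer is $\sum_s\sqrt{m_s}$, up to logarithmic factors. A polynomial-time online algorithm attains this with nearly optimal redundancy on trees of any depth, and no predictor with sublinear redundancy does better. We also prove that the improvement is impossible for an algorithm that has small regret on every individual sequence, as the usual Bayesian mixture does.

## 1 Introduction

Many mappings between sequences have a large output alphabet of which each context permits only a part. Singer [15], motivated by the pronunciation of phonemes, designed a learning algorithm for this situation. It maintains one mixture over suffix trees, following [17], and another over the subsets of the output alphabet at each node. Against a transducer $T$ with prior weight $P_0(T)$ and $l$ non-zero parameters, its regret on $n$ symbols is at most $\ln(1/P_0(T))+\frac l2\ln n$, plus a term independent of $n$. See [16, 7, 11] for related estimators and bounds. All of these analyses concern likelihood. When the learned transducer is used to *produce* outputs, it also matters how many of them are impossible in their context. We call such outputs *invalid*.

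Invalid outputs have been studied with the help of validity queries [6, 14], and as the price of calibration [9] or of breadth [10]. Without queries, they can be bounded by the estimation error, by the VC dimension of the class of supports [18], or by the logarithm of its size [8]. For our class each of these gives order $l$ or more. To our knowledge, no smaller bound was known for a predictor that also learns the output probabilities.

In this paper we show that invalid outputs can be far fewer than parameters. We add a *veto* to the mixture of suffix trees. The resulting algorithm retains, in expectation, both terms of Singer's bound. Its number of invalid outputs is about $\sum_s\sqrt{m_s}$ times the depth (Theorem 1). A second algorithm removes the dependence on depth, at a polylogarithmic cost in redundancy (Theorem 2). The square root is optimal (Theorem 3). Moreover, passing to an expected bound is necessary: small regret on every sequence forces $\Omega(l)$ invalid outputs (Theorem 4). Thus worst-case and average-case universal prediction differ polynomially in validity.

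Selecting contexts by statistical tests goes back to [13]. Our veto uses ideas from distribution testing: grouping symbols by frequency [1], estimating Euclidean distance by collisions [2], flattening with a separate sample [4], and comparing members of a collection [12]. We also use specialists [5] and centroid paths [3]. Comparing two unknown distributions on $m$ symbols takes order $m^{2/3}$ samples in general [2]. The main new step, Lemma 4.1, leads to the square root for the invalid symbols that have been seen at least twice, even in a sample that mixes many different leaves.

## 2 Suffix Tree Transducers and Invalid Outputs

Let $\Sigma_{in}$ and $\Sigma_{out}$ be finite alphabets, let $k=|\Sigma_{out}|\ge2$, and let $n\ge2$ be a known horizon. The input $x_1,\dots,x_n$ is arbitrary and fixed in advance. The *context* of round $t$ is $x_tx_{t-1}\cdots x_1$, padded to length $n$ with a fixed letter. A *node* is a string $v$ over $\Sigma_{in}$ of length $|v|\le n$. A round *passes through* the prefixes of its context.

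A suffix tree transducer $T$ is a rooted tree of nodes in which each internal node has all of its children, together with a distribution $\gamma_s$ on $\Sigma_{out}$ at each leaf $s$. The bound $n$ on the depth loses nothing, since deeper nodes would read only padding. Round $t$ passes through exactly one leaf $s_t$. The outputs $y_t\sim\gamma_{s_t}$ are independent.

Let $A_s$ be the support of $\gamma_s$, and $m_s=|A_s|$. Sums over $s$ run over the leaves that the input visits. We write

$$L=\sum_s1,\qquad S=\sum_s\sqrt{m_s},\qquad l=\sum_s m_s .$$

A predictor does not know $T$. From $x_1,\dots,x_t$, $y_1,\dots,y_{t-1}$ and its own coins, it forms a distribution $\hat p_t$. Its redundancy and its expected number of invalid outputs are

$$Red=E\sum_{t=1}^n\ln\frac{\gamma_{s_t}(y_t)}{\hat p_t(y_t)},\qquad Inv=E\sum_{t=1}^n\hat p_t(\Sigma_{out}\setminus A_{s_t}).$$

For any non-negative vector $p$, Jensen's inequality gives

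$$\sum_{y\in A_s}\gamma_s(y)\ln\frac{\gamma_s(y)}{p(y)}\ \ge\ -\ln p(A_s)\ \ge\ 1-p(A_s).\tag{1}$$

Hence $Inv\le Red$, which is the bound that likelihood alone provides.

Validity alone is easy to achieve. Let $z_t$ be the output of an earlier round whose context has the longest common prefix with the current one, with $z_1$ arbitrary. If $s_t$ has been visited before, then that round passes through $s_t$, so $z_t\in A_{s_t}$. Always emitting $z_t$ therefore gives $Inv\le L$, but it does not learn the probabilities.

Below, $\|\cdot\|$ is the Euclidean norm, and the constants in $O(\cdot)$ are absolute.

## 3 An Online Algorithm with Vetoes

A *pool* is a set of rounds in which the membership of $t$ is determined by $x_1,\dots,x_t$. The basic example is the set of rounds that pass through a node. A pool is *pure* if all of its rounds have the same leaf of $T$. In this section and the next, the family of pools is arbitrary.

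For a pool $P$ containing the current round $t$, let $Q$ be the set of its earlier rounds. Let $M=|Q|$, and let $c(y)$ be the number of occurrences of $y$ in $Q$. The pool trusts only the symbols it has seen twice:

$$\tilde\gamma_P(y)=\frac1{M+1/2}\times\begin{cases}c(y)&c(y)\ge2,\\ 1/(4k^2)&c(y)\le1.\end{cases}\tag{2}$$

The total mass falls short of one by at least $1/(4M+2)$. Therefore

$$\sum_{y:\,c(y)\le1}\tilde\gamma_P(y)\ \le\ \frac{1-\|\tilde\gamma_P\|_1}{k}.\tag{3}$$

**Lemma 3.1** *Suppose that the first $M\ge1$ outputs of a pool contain at most $m$ distinct symbols. For every distribution $\gamma$, the sum of $\ln(\gamma(y_t)/\tilde\gamma_P(y_t))$ over these rounds is at most $\frac m2\ln M+4m\ln(2k)$.*

*Proof.* We use $\sqrt{2\pi j}\,(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$. The denominators in (2) have product $(2M)!/(4^MM!)\le2(M/e)^M$. The numerators for a symbol with final count $c\ge1$ have product at least

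$$(2k)^{-4}(c-1)!\ \ge\ 2(2k)^{-4}M^{-1/2}(c/e)^c .$$

So the product of the predictions is at least $(2k)^{-4m}M^{-m/2}\prod_y(c(y)/M)^{c(y)}$, with $c(y)$ the final counts. The last product is the maximum likelihood. ∎

We now describe the veto. Put $\Lambda=\lceil400\ln(nk)\rceil$ and $\delta=(nk)^{-10}$. Each round is *marked* by an independent fair coin. Let $c'(y)$ count the occurrences of $y$ in the marked rounds of $Q$. Divide the output alphabet into *bands*

$$B_j=\{y:\ 2^j\Lambda\le c'(y)+\Lambda<2^{j+1}\Lambda\},\qquad0\le j\le\log_2n .$$

Let $v$ be the deepest node through which all the rounds of $Q\cup\{t\}$ pass. We perform the following steps for every band $B$ and every two descendants $u,u'$ of $v$, neither a prefix of the other.

1. Let $N$ be the largest integer such that each of $u,u'$ has at least $2\Lambda N$ earlier unmarked rounds passing through it. These rounds need not belong to $P$. If $N=0$, skip the pair.
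2. At each of the two nodes, cut the first $2\Lambda N$ such outputs into $2\Lambda$ batches of size $N$. Let $X_i\in\mathbb Z^B$ be the vector of symbol counts in batch $i$ of $u$, minus that in batch $i$ of $u'$, restricted to $B$.
3. The *collision test* fires if $\langle X_{2i-1},X_{2i}\rangle>0$ for at least $3\Lambda/4$ of the indices $i=1,\dots,\Lambda$. The *frequency test* is the same, with each $X_i$ replaced by the sum of its coordinates.

The pool is *vetoed at round $t$* if any of these tests fires.

**Lemma 3.2** *A pure pool is vetoed at a given round with probability at most $\delta$.*

*Proof.* The node $v$ is at or below a leaf of $T$, so all the rounds through $v$ have the same output distribution. Condition on the marks and the marked outputs. In each test the $X_i$ are then independent and symmetric about zero, so each inner product is positive with probability at most $1/2$. By Hoeffding's inequality the test fires with probability at most $e^{-\Lambda/8}$. At most $n^2$ nodes have been visited in earlier rounds, so there are at most $2n^5$ tests. ∎

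To predict, we form a convex combination $\tilde p_t$ of the estimates $\tilde\gamma_P$ of the pools that contain $t$ and are not vetoed at $t$. The estimate (2) of an empty sample may also be used. The coefficients may depend on the past in any way, and are chosen in Section 5. The missing mass goes to $z_t$:

$$\hat p_t(y)=\tilde p_t(y)+(1-\|\tilde p_t\|_1)\,\mathbf 1\{y=z_t\}.\tag{4}$$

Let $\widetilde{Red}$ denote the redundancy computed with $\tilde p_t$ in place of $\hat p_t$. Then $Red\le\widetilde{Red}$. Note also that $\tilde p_t(y)\ge1/(4k^2n)$ always.

## 4 Counting the Invalid Outputs

We first show that a pool cannot hold much invalid mass if the tests cannot tell its leaves from the current one. In the following lemma, $p_0$ stands for the distribution of the current round restricted to a band, and $p_1,\dots,p_M$ stand for those of the earlier rounds of the pool.

**Lemma 4.1** *Let $\kappa,h>0$. For $i=0,\dots,M$, let $p_i\in\mathbb R^B$ be non-negative with at most $m_i$ non-zero entries, where $m_i\ge1$, and let $n_i>0$. Put $\rho_i=\sqrt{m_i}/n_i$ and $\nu_i=\min(n_0,n_i)$. Suppose that every entry of $\lambda=\sum_{i=1}^Mp_i$ is at most $h$, and that for every $i\ge1$,*

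$$\|p_i-p_0\|^2\le\frac{\kappa}{\nu_i}\|p_i+p_0\|,\tag{5}$$

$$(\|p_i\|_1-\|p_0\|_1)^2\le\frac{\kappa}{\nu_i}(\|p_i\|_1+\|p_0\|_1).\tag{6}$$

*Then*

$$\sum_{y:\,p_0(y)=0}\lambda(y)^2\ \le\ 308\,\kappa h\sum_{i=1}^M(\rho_0+\rho_i).$$

*Proof.* For $i\ge1$, choose $i^*\in\{0,i\}$ with $n_{i^*}=\nu_i$. Then

$$1/\nu_i\le\sqrt{m_{i^*}}/\nu_i=\rho_{i^*}\le\rho_0+\rho_i .$$

Let $\beta_i=\max(\|p_0\|,\|p_i\|)$. Call $i$ *weak* if $\beta_i\le50\kappa/\nu_i$, and *strong* otherwise. Let $\lambda'$ and $\lambda''$ be the sums of the $p_i$ over the weak and the strong indices, respectively.

Let $i$ be weak. Cauchy–Schwarz gives $\|p_{i^*}\|_1\le\sqrt{m_{i^*}}\,\beta_i\le50\kappa\rho_{i^*}$. If $\|p_i\|_1>3\|p_0\|_1$, the difference of these two norms exceeds half their sum, so (6) bounds their sum by $4\kappa/\nu_i$. In all cases, then, $\|p_i\|_1\le3\|p_0\|_1+4\kappa/\nu_i$. Whether $i^*=0$ or $i^*=i$, it follows that $\|p_i\|_1\le154\kappa\rho_{i^*}$. Hence

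$$\|\lambda'\|^2\le h\|\lambda'\|_1\le154\,\kappa h\sum_{i\text{ weak}}\rho_{i^*}.\tag{7}$$

Let $i$ be strong, and put $b=\|p_0\|$. By (5), $\|p_i-p_0\|^2\le2\kappa\beta_i/\nu_i\le\beta_i^2/25$. The triangle inequality gives $\beta_i\le b+\beta_i/5$, so $\beta_i\le5b/4$. Therefore

$$\|p_i-p_0\|\le\frac b4,\qquad\|p_i-p_0\|^2\le\frac{5\kappa b}{2\nu_i}.\tag{8}$$

Let $r$ be the number of strong indices, and suppose $r\ge1$. The average $\lambda''/r$ is within $b/4$ of $p_0$. If $u$ is $0$ or a strong index, then $\|p_u\|\ge3b/4$ and $\|\lambda''/r-p_u\|\le b/2$. So the restriction of $\lambda''/r$ to the support of $p_u$ has norm at least $b/4$. This restriction has at most $m_u$ entries, each at most $h/r$. Thus $rb\le4h\sqrt{m_u}$. Using Cauchy–Schwarz, then (8), and then this bound with $u=i^*$, we get

$$\|\lambda''-rp_0\|^2\le r\sum_{i\text{ strong}}\|p_i-p_0\|^2\le\sum_{i\text{ strong}}\frac{5\kappa\,rb}{2\nu_i}\le10\,\kappa h\sum_{i\text{ strong}}\rho_{i^*}.\tag{9}$$

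This also holds when $r=0$. Where $p_0$ vanishes we have $\lambda=\lambda'+(\lambda''-rp_0)$. The sum in the lemma is therefore at most $2\|\lambda'\|^2+2\|\lambda''-rp_0\|^2$, and (7) and (9) finish the proof. ∎

Let $n_s(t)$ be the number of rounds before $t$ with leaf $s$, and let $\rho_s(t)=\sqrt{m_s}/n_s(t)$.

**Lemma 4.2** *Let $t\in P$, and suppose that $n_{s_t}(t)\ge1$. Then*

$$E\Big[\mathbf 1\{P\text{ is not vetoed at }t\}\sum_{y\notin A_{s_t},\ c(y)\ge2}c(y)\Big]\ \le\ O(\Lambda^2)\sum_{i\in Q}\big(\rho_{s_t}(t)+\rho_{s_i}(t)\big).$$

*Proof.* Denote the sum on the right by $D$, and let $\lambda(y)=E\,c(y)=\sum_{i\in Q}\gamma_{s_i}(y)$. We have $c\,\mathbf 1\{c\ge2\}\le\min(c,\,c(c-1))$, and $E[c(y)(c(y)-1)]\le\lambda(y)^2$ by independence. So the left side is at most

$$F=\sum_{y\notin A_{s_t}}\min\big(\lambda(y),\lambda(y)^2\big).$$

Neither $F$ nor $D$ is random. Put $\kappa=320\Lambda$. We are done unless

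$$F>308\,\kappa\,(8\Lambda+32\log_2n)\,D.\tag{10}$$

We show that under (10) the pool is vetoed with probability at least $1-\delta$. The left side is then at most $\delta M\le D$, since $\rho_{s_t}(t)\ge1/n$.

A sum $W$ of independent indicators with mean $\mu$ satisfies $Ee^{-W}\le e^{-\mu/2}$ and $Ee^W\le e^{2\mu}$. By Markov's inequality, the following hold except with probability $(2k+n)e^{-\Lambda/2}$:

- $\lambda(y)/4-\Lambda/2\le c'(y)\le\lambda(y)+\Lambda/2$ for every $y$;
- every leaf $s$ has at least $n_s(t)/4-\Lambda/2$ earlier unmarked rounds.

Condition on marks and marked outputs with these properties. This fixes the bands, and leaves the unmarked outputs independent with their original distributions.

Put $h_j=8\cdot2^j\Lambda$. On $B_j$ we have $\lambda\le h_j$. If $j\ge1$, we also have $\lambda\ge(2^j-3/2)\Lambda\ge h_j/32$ there. So $\min(\lambda,\lambda^2)$ is at most $8\Lambda\lambda^2/h_0$ on $B_0$, and at most $32\lambda^2/h_j$ on the other bands.

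Consider Lemma 4.1 on each band $B_j$, with $h=h_j$. Take $p_0$ and the $p_i$ to be the restrictions of $\gamma_{s_t}$ and of $\gamma_{s_i}$, $i\in Q$, with the support sizes and visit counts of these leaves. If (5) and (6) held on every band, summing the conclusions would contradict (10). Hence one of them fails for some band and some leaf $s_i\ne s_t$. Both leaves are descendants of $v$, so the veto considers this pair. Let $p,p'$ be their restricted distributions, and let $\nu$ be the smaller of their visit counts.

Suppose that (5) fails. Since $\|p-p'\|^2\le\|p+p'\|^2\le2\|p+p'\|$, we have $\nu>\kappa/2$. The batch size therefore satisfies

$$N\ge\frac{\nu}{8\Lambda}-\frac54\ge\frac{\nu}{16\Lambda}.$$

Each $X_i$ has mean $a=N(p-p')$, up to a common sign. Its covariance matrix satisfies $0\preceq V\preceq N\,\mathrm{diag}(p+p')$. Put $\sigma=N\|p+p'\|$. Then $\mathrm{tr}\,V^2\le\sigma^2$, and the failure of (5) gives $\|a\|^2>20\sigma$. The product $\langle X_1,X_2\rangle$ has mean $\|a\|^2$ and variance

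$$\mathrm{tr}\,V^2+2a^\top Va\ \le\ \sigma^2+2\sigma\|a\|^2\ <\ \|a\|^4/8 .$$

By Chebyshev's inequality it is positive with probability at least $7/8$. By Hoeffding's inequality the collision test fires except with probability $e^{-\Lambda/32}$.

If (6) fails, the same calculation applies to the frequency test, with $p,p'$ replaced by the scalars $\|p\|_1,\|p'\|_1$. Finally, $(2k+n)e^{-\Lambda/2}+e^{-\Lambda/32}\le\delta$. ∎

**Lemma 4.3** *Suppose that each round with leaf $s$ belongs to at most $\Delta_s$ pools that are not pure. Then every predictor of the form (4) satisfies*

$$Inv\ \le\ L+\widetilde{Red}/k+O(\Lambda^4)\sum_s\Delta_s\sqrt{m_s}.$$

*Proof.* First visits to leaves contribute at most $L$. In the other rounds $z_t$ is valid, so only $\tilde p_t$ matters.

By (3), the mass that comes from the second case of (2) is at most $(1-\|\tilde p_t\|_1)/k$. By (1), its expected total is at most $\widetilde{Red}/k$.

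The first case of (2) produces invalid mass only in pools that are neither pure nor vetoed. Bound each coefficient of the convex combination by one. Let $\tau_i$ be the number of rounds up to and including $i$ with leaf $s_i$, and put $f_i=\sqrt{m_{s_i}}/\tau_i$. Outside first visits $\rho_{s_t}(t)\le2f_t$, and for $i<t$ we have $\rho_{s_i}(t)\le f_i$. By Lemma 4.2, the total contribution of a pool $P$ is at most $O(\Lambda^2)$ times

$$\sum_{t\in P}\frac1{M+1/2}\sum_{i\in P,\ i<t}(2f_t+f_i)\ \le\ (3+\ln n)\sum_{i\in P}f_i ,$$

where $M$ takes the values $0,1,2,\dots$ as $t$ runs through $P$. Now sum over the pools that are not pure, and use $\sum_{i:\,s_i=s}f_i\le(1+\ln n)\sqrt{m_s}$. ∎

## 5 Choosing the Pools and Their Weights

Our first algorithm stays close to [15], with one pool for each node. Fix $\alpha\in(0,1)$. A tree $T'$ with $n_1$ internal nodes and $n_2$ leaves of depth less than $n$ starts with weight $P_0(T')=(1-\alpha)^{n_1}\alpha^{n_2}$. These weights sum to one.

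In each round, we first set to zero the weight of every tree whose current leaf is vetoed. We let $\tilde p_t$ be the weighted average of the estimates (2) at the current leaves of the trees. If no weight remains, we use the estimate of the empty sample. After seeing $y_t$, we multiply the weight of each tree by its estimate of $y_t$.

**Theorem 1** *This algorithm runs in time polynomial in $n$ and $k$. For every transducer $T$ and every input,*

$$Red\le\ln\frac1{P_0(T)}+\frac l2\ln n+4l\ln(2k)+1,$$

$$Inv\le O(\log^4(nk))\sum_s(|s|+1)\sqrt{m_s}+\frac1k\ln\frac1{P_0(T)}.$$

*Proof.* Let $W_t$ be the total weight before the vetoes of round $t$. Vetoes only remove weight, so $\tilde p_t(y_t)\ge W_{t+1}/W_t$ as long as some weight remains. If no leaf of $T$ is ever vetoed, then $\prod_t\tilde p_t(y_t)$ is at least the final weight of $T$. Lemma 3.1, applied at each leaf, then bounds $\sum_t\ln(\gamma_{s_t}(y_t)/\tilde p_t(y_t))$ by the first three terms of the claim.

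By Lemma 3.2, some leaf of $T$ is vetoed with probability at most $n\delta$. This event adds at most $n\delta\cdot n\ln(4k^2n)\le1$. So the first bound holds for $\widetilde{Red}$, and hence for $Red$.

Nodes at or below a leaf give pure pools. The second bound therefore follows from Lemma 4.3, with $\Delta_s=|s|$ and $l\le kL$.

For the running time, let $e(v)$ be the product of the past predictions of node $v$, set to zero once $v$ is vetoed. As in [17, 15], the total weight is the value at the root of the recursion

$$w(v)=\alpha e(v)+(1-\alpha)\prod_{v'\text{ child of }v}w(v'),$$

with $w=e$ at depth $n$ and $w=1$ at unvisited nodes. Each $\tilde p_t(y)$ is a ratio of two such values. There are polynomially many visited nodes and tests. ∎

The depth appears in Theorem 1 because a round belongs to the pool of every ancestor of its leaf. We now construct pools that overlap much less.

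At round $t$, the *count* of a node is the number of rounds up to and including $t$ that pass through it. The node has *rank* $j$ if its count is in $[2^j,2^{j+1})$. After updating the counts, we go down the current path. A node that has just reached rank $j$ joins the rank-$j$ *chain* of its parent if the parent now has rank $j$. Otherwise it starts a new rank-$j$ chain. Nodes never leave their chains.

At most one child of a node can join its rank-$j$ chain, because two children with counts at least $2^j$ would give the parent a higher rank. So every chain is a downward path. Moreover, a parent and a child that both have rank $j$ are in the same rank-$j$ chain, because the parent must have had rank $j$ when the child reached it. Hence the nodes of rank $j$ on the current path all lie in one rank-$j$ chain.

Let $b=\lceil\log_2(n+1)\rceil$. The pools are indexed by pairs $(C,I)$, where $C$ is a chain and $I$ is a dyadic subinterval of $\{0,\dots,2^b-1\}$. For each rank $j$ on the current path, take the deepest node $u$ of that rank on the path, and its rank-$j$ chain $C$. The round joins every pool $(C,I)$ with $|u|\in I$.

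**Lemma 5.1** *Every round belongs to at most $\Delta=b(b+1)$ pools. The rounds of any leaf $s$ can be partitioned into at most $b^2$ sets, each an initial segment of a pure pool.*

*Proof.* There are at most $b$ ranks, and a depth lies in $b+1$ dyadic intervals. This proves the first claim.

Fix a rank $j$ that $s$ attains, and let $C$ be its rank-$j$ chain. Partition $\{|s|,\dots,2^b-1\}$ into at most $b$ dyadic intervals $I$. Each round of $s$ at which $s$ has rank $j$ belongs to exactly one of the corresponding pools $(C,I)$.

Conversely, every round of such a pool passes through a node of $C$ that has depth at least $|s|$ and, at that time, rank $j$. Since $C$ is a path containing $s$, the round passes through $s$, and $s$ has rank at least $j$ at that time. Thus the pool is pure. Ranks never decrease, so its rounds at which $s$ has rank exactly $j$ form an initial segment. ∎

We combine these pools as specialists [5]. Each pool starts with weight one. A pool is *awake* at round $t$ if it contains $t$ and is not vetoed at $t$. We let $\tilde p_t$ be the weighted average of the estimates of the awake pools, or the estimate of the empty sample if none is awake. We then multiply the weight of each awake pool by $\tilde\gamma_P(y_t)/\tilde p_t(y_t)$.

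**Theorem 2** *This algorithm runs in time polynomial in $n$ and $k$. For every transducer, of any depth and over any input alphabet, and for every input,*

$$Red=O\Big(\log^3(nk)\sum_sm_s\Big),\qquad Inv=O\Big(\log^6(nk)\sum_s\sqrt{m_s}\Big).$$

*Proof.* At most $n\Delta$ pools are ever non-empty, which gives the running time. The update preserves their total weight, so no weight ever exceeds $n\Delta$. Hence, for an initial segment $J$ of a pool $P$ that is never vetoed,

$$\sum_{t\in J}\ln\frac{\tilde\gamma_P(y_t)}{\tilde p_t(y_t)}\le\ln(n\Delta).$$

Some pure pool is vetoed with probability at most $n\Delta\delta$. As before, this event adds at most one to $\widetilde{Red}$. Outside it, apply the last inequality and Lemma 3.1 to each segment from Lemma 5.1. We obtain

$$\widetilde{Red}\le1+b^2\sum_s\Big(\frac{m_s}2\ln n+4m_s\ln(2k)+\ln(n\Delta)\Big)=O(l\log^3(nk)).$$

The bound on $Inv$ follows from Lemma 4.3, with $\Delta_s=\Delta$ and $l/k\le L\le S$. ∎

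Neither proof uses the fact that successive contexts are shifts of one another. Both theorems therefore hold for the prunings of any fixed decision tree of depth at most $n$.

## 6 Lower Bounds and Comparison

Both lower bounds use a binary input that repeats a de Bruijn cycle of some order $r$. We start the cycle just after the word $0^r$ and pad with zeros. Each period then visits every node of depth $r$ exactly once.

The first bound is a birthday argument. A context with a reduced alphabet cannot be recognized until one of its outputs repeats. If it is hidden among many ordinary contexts, the predictor cannot afford to be cautious in all of them.

**Theorem 3** *Let $G\ge1$ and $K\ge2$ be powers of two. Let $1\le m_1,\dots,m_G\le k/2$, put $N_a=\lceil\sqrt{m_a}\rceil$, and let $n\ge GK\max_aN_a$. There are a binary input and a family of transducers, each satisfying*

$$l\le2(1+\log_2K)\sum_am_a,\qquad S\le\sqrt2\,(1+\log_2K)\sum_a\sqrt{m_a},$$

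*with the following property. Any predictor that has $Red\le\frac K{64}\sum_aN_a$ on every member has $Inv\ge\frac1{64}\sum_a\sqrt{m_a}$ on some member.*

*Proof.* Take $r=\log_2(GK)$. Number the nodes of depth $\log_2G$ by $a=1,\dots,G$, and fix sets $U_a$ of $2m_a$ symbols. We draw a transducer at random, independently for each $a$.

- With probability $1/2$, node $a$ is *plain*: it is a leaf, uniform on $U_a$.
- Otherwise, one of its $K$ descendants of depth $r$, chosen uniformly, is a *special* leaf, uniform on a uniformly random $m_a$-subset of $U_a$. The $\log_2K$ leaves that branch off the path to it are uniform on $U_a$.

The bounds on $l$ and $S$ follow. It suffices to prove the claim for $Red$ and $Inv$ averaged over this draw.

Consider a round $t$ that passes through a node $u$ of depth $r$ below $a$. Suppose that $u$ has had $i<N_a$ earlier visits, so $i<\sqrt{m_a}$. There are $n'=K\sum_aN_a$ such rounds. Write $m=m_a$. Let $\mu_t$ be the mass that $\hat p_t$ gives to the symbols of $U_a$ not yet seen at $u$. Let $\mathcal E$ be the event that the $i$ earlier outputs at $u$ are distinct. Write $\Pr_\circ$ and $E_\circ$ for conditioning on $a$ being plain, and put $\beta_t=\Pr_\circ(\mu_t<1/4)$.

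If $a$ is plain, the unseen symbols have probability at least $1/2$. By Pinsker's inequality, $\mu_t<1/4$ then costs at least $1/8$ in conditional redundancy. Every round has non-negative conditional redundancy, so $\sum_t\beta_t\le16\,Red$.

For a history in $\mathcal E$, the likelihood ratio of "$u$ is special" to "$a$ is plain" is

$$\prod_{j=0}^{i-1}\frac{2(m-j)}{2m-j}\ \ge\ 1-\frac{i^2}{2m}\ \ge\ \frac12 .$$

Also $\Pr_\circ(\mathcal E)\ge1-\binom i2/(2m)\ge3/4$. The node $u$ is special with probability $1/(2K)$. Given that it is, and given the history, each unseen symbol is invalid with probability at least $1/2$. So round $t$ contributes to $Inv$ at least

$$\frac1{2K}\cdot\frac12\cdot\frac12\,E_\circ[\mu_t\mathbf 1_{\mathcal E}]\ \ge\ \frac1{32K}\Big(\frac34-\beta_t\Big).$$

Summing gives $Inv\ge(3n'/4-16\,Red)/(32K)$. This is at least $n'/(64K)$ when $Red\le n'/64$. ∎

When the $m_a$ are equal and $n=GKN_1$, the hypothesis is just $Red\le n/64$, and $K$ may be arbitrarily large. So accepting any sublinear redundancy saves at most logarithmic factors over Theorem 2.

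The second bound concerns individual sequences. It resembles the argument of [9], with a regret guarantee in the role of calibration. A predictor that is never much worse than uniform guessing has to keep guessing unseen symbols, even after learning that half of them are invalid.

**Theorem 4** *Let $G\ge2$ be a power of two, let $U$ be a set of $2m$ output symbols, and let $n\ge G\lceil m/8\rceil$. There are a binary input and a family of transducers with $G$ leaves and all $m_s=m$, so that $l=Gm$, for which the following hold.*

*(a) Every predictor has $Red\ge l/32$ on some member.*

*(b) Suppose that on every sequence in $U^n$, the logarithmic loss of a predictor, averaged over its coins, is at most $n\ln(2m)+R$. Then it has $Inv\ge l/40-R/2$ on some member.*

*Proof.* Take the complete tree of depth $r=\log_2G$. Each leaf is uniform on an independent, uniformly random $m$-subset of $U$. We again average over this draw.

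Consider one of the first $n'=G\lceil m/8\rceil$ rounds. Its leaf has shown $i$ distinct symbols, where $q=i/m\le1/8$. Let $\mu_t$ be the predicted mass of the other $2m-i$ symbols of $U$. Given the history, $y_t$ is uniform on the seen symbols with probability $q$, and uniform on the unseen ones otherwise. By Jensen's inequality, the conditional expected loss is at least

$$\begin{aligned}q\ln i+(1-q)\ln\frac{2m-i}{\mu_t}&=\ln(2m)+q\ln\frac q2+(1-q)\ln\Big(1-\frac q2\Big)+(1-q)\ln\frac1{\mu_t}\\&\ge\ln(2m)-0.42+\frac78(1-\mu_t),\end{aligned}$$

with the convention $0\ln0=0$.

The source has loss $\ln m$. So each of these $n'\ge l/8$ rounds contributes at least $\ln2-0.42>1/4$ to the redundancy, and later rounds contribute non-negative amounts. This proves (a).

For (b), extend any sequence in $U^{n'}$ by independent uniform symbols of $U$. Each added symbol costs at least $\ln(2m)$ in expectation, so the hypothesis also holds with $n'$ in place of $n$. The last display is at least $\ln(2m)+2/5-\mu_t$. Therefore $\sum_{t\le n'}E\mu_t\ge2n'/5-R$. Given the history, each unseen symbol is invalid with probability at least $1/2$. Hence $Inv\ge n'/5-R/2\ge l/40-R/2$. ∎

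Part (b) assumes a regret bound against a single one-leaf transducer. For $k=2m$ and fixed $\alpha$, the algorithm of [15] satisfies it with $R=O(m\log n)$. Once $G$ exceeds a constant multiple of $\log n$, that algorithm emits $\Omega(Gm)$ invalid symbols on some member of the family. Ours emit at most $G\sqrt m$ times a polylogarithmic factor.

Table 1 collects the results. Its first row is attained by $z_t$. The second is attained by (2) and (4) with the true leaves as pools and no vetoes, by Lemma 3.1 and (3). Both rows are tight, since a first visit to a leaf in Theorem 4 gives an invalid output with probability at least $1/2$.

| Tree | Requirement on the logarithmic loss | Invalid outputs |
|---|---|---|
| unknown | none | $L$ |
| known | small regret on every sequence | $L$ |
| unknown | small expected redundancy | $L\sqrt k$ |
| unknown | small regret on every sequence | $Lk$ |

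Table 1: The optimal worst-case value of $Inv$, up to powers of $\log(nk)$, for binary inputs and trees with at most $L$ leaves. "Small" means at most $L'k$ times a fixed power of $\log(nk)$ against every tree with $L'$ leaves. Both $L$ and $n/(Lk)$ are assumed to exceed a suitable power of $\log(nk)$.

We have not optimized the logarithmic factors. The analysis of the veto also requires that the input not depend on earlier outputs. Whether the square-root law holds when outputs are fed back into the context remains open.
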